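# What a Self-Labeled Memory Is Worth: Doubly Exponential Error Bounds for Non-Parametric Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaNPC (Zhang et al., 2023) classifies a test point by a vote of its $k$ nearest neighbors in a memory, and then stores the point with the predicted label. Its published error bound contains a label-noise term that depends only on $k$ and does not shrink as test data arrive. We determine how far this term can be improved. We study binary classification in $\mathbb R^d$ under covariate shift and a density condition, with equal voting weights, hard pseudo-labels, and every test point stored. Fix an odd $k\ge3$, and let the label noise be bounded away from $0$ and $1/2$. When the source size and the ratio of test size to source size both tend to infinity, the limiting excess error is
$$\exp\big(-d^{(1/2+o(1))d}\big)\qquad\text{as } d\to\infty .$$
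Without adaptation it stays above a positive constant independent of $d$. In this limit, an unlabeled stream makes a vote among three neighbors as accurate as a vote among $d^{(1/2+o(1))d}$ labeled neighbors. The lower bound shows that the constant $1/2$ cannot be increased, however fast the stream grows.

## 1 Introduction

Test-time adaptation updates a trained model using the unlabeled inputs it receives after deployment. AdaNPC (Zhang et al., 2023) does this without gradients. Its memory starts with $n_s$ labeled source features, and each of the $n_u$ test features joins the memory with the label assigned by a $k$-nearest neighbor (KNN) vote.

Proposition 3 of that paper bounds the excess error by $\mathcal O(k^{-1/4}+\text{bias})^{1+\beta}$, where $\beta$ is a margin exponent. The test data enter only through the bias. This leaves two questions open. (1) **Denoising:** the proof assumes that a pseudo-label has the same conditional mean as a true label. But a pseudo-label is a majority vote, and later predictions are majorities of majorities. Can this reduce the noise term? (2) **Self-reinforcement:** pseudo-labels are dependent, and a cluster of wrong ones can generate more. How much error survives an unlimited stream?

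Two effects compete. Repeated voting suppresses the minority label. Meanwhile the neighborhoods shrink as the memory fills, so information travels only a bounded distance before the labels freeze. We locate the balance between the two. Our contributions are as follows.

1. Under a density condition, we reduce the limiting error with fixed $k$ to a Poisson model that depends only on $d$, $k$ and the local noise level (Proposition 1).

2. For fixed odd $k\ge3$ and a fixed noise level below $1/2$, we show that the error in this model is at most $\exp(-(cd/\log d)^{d/2})$ for large $d$. The same argument allows $k$ and the inverse margin to be as large as $e^{c_0d}$, with a correspondingly weaker bound (Proposition 2).

3. We prove a positive lower bound for every dimension, every odd $k$ and every positive noise level (Proposition 3). For fixed $k\ge3$ and fixed noise, the two bounds agree to leading order in the double exponent (Theorem 1).

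No assumption is made on the accuracy or independence of the pseudo-labels.

## 2 Related Work

**Nearest neighbor rules.** For fixed $k$, the limiting error of KNN is a binomial tail that does not depend on the dimension (Cover & Hart, 1967; Devroye et al., 1996). One round of editing or relabeling of the training set can lower it (Wilson, 1972; Xue & Kpotufe, 2018). With growing $k$, rates under covariate shift are given by Kpotufe & Martinet (2018). Here $k$ is fixed, no stored label is ever changed, and there are unboundedly many rounds.

**Self-training.** Wei et al. (2021) prove that self-training denoises under an assumed expansion property and a consistency regularizer. Das et al. (2024) prove a gain from retraining linear classifiers on hard labels. Cholaquidis et al. (2018) analyze a sequential labeling rule that chooses the order of the points. In our setting the order is random, and the expansion is derived from Euclidean geometry.

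**Sequential coloring.** With $k=1$, the memory is the Poissonian coloring of Preater (2009) and Aldous (2018), whose frontier was studied by Basdevant et al. (2023). That process copies labels and does not denoise. Our Lemma 2 is a quantitative form of the argument with chains crossing shrinking annuli used by Preater and by Basdevant et al. Majority votes among uniformly random earlier points were studied by Makur et al. (2020) and Briend et al. (2023). Those models have no geometry, and so have no local clusters of errors.

The picture of a shrinking minority droplet comes from threshold dynamics (Merriman et al., 1994) and zero-temperature spin systems (Fontes et al., 2002; Morris, 2011). In those models the interaction range stays constant. We know of no earlier bound, in either direction, on the dimension dependence of the limiting error studied here.

## 3 Methods

**Problem setting.** The source sample consists of $n_s$ i.i.d. pairs in $\mathbb R^d\times\{0,1\}$, with feature law $\mathbb D_S$ and regression function $\eta_S$. The test stream consists of $n_u$ i.i.d. features from $\mathbb D_U$, independent of the source. The target regression function is $\eta_U$. *Covariate shift* means $\eta_S=\eta_U$. Write $f_S^*=\mathbb I\{\eta_S\ge1/2\}$ and $f_U^*=\mathbb I\{\eta_U\ge1/2\}$. The source noise level is $p(x)=\min\{\eta_S(x),1-\eta_S(x)\}$.

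**Memory augmentation.** Fix an odd $k$. Each test point receives the majority label of its $k$ Euclidean nearest neighbors in the memory, and is stored with that label. Equal weights and hard labels are also the conventions in the proofs of Zhang et al. (2023). We do not use their confidence filter. Let $\hat f$ be the KNN classifier on the final memory. Its excess error is
$$\mathcal E_U(\hat f)=\mathbb E_{x\sim\mathbb D_U}\big[\,|2\eta_U(x)-1|\ \mathbb I\{\hat f(x)\ne f_U^*(x)\}\big].$$

**The local model.** Normalize Lebesgue measure so that a ball has volume $|B(z,r)|=r^d$.

**Definition 1 (Poisson memory).** Points arrive as a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. The *parents* of $(z,t)$ are the $k$ points nearest to $z$ among those arriving before time $t$. Points with $t\le1$ are *source points*, and each is independently *wrong* with probability $p\in[0,1/2]$. A later point is wrong if most of its parents are wrong. All other points are *right*.

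Lemma 1 shows that this recursion is well defined.

**Definition 2 (Limiting local error).** Set
$$\varphi^-_{d,k}(p)=P(\text{some ball about }0\text{ only ever receives wrong points}),$$
$$\varphi^+_{d,k}(p)=1-P(\text{some ball about }0\text{ only ever receives right points}).$$

We have $\varphi^-\le\varphi^+$. Both are nondecreasing in $p$, because majority is monotone.

## 4 Theoretical Analysis

All limits in this section are taken with $d$, $k$ and the distributions fixed, along any sequence with $n_s\to\infty$ and $n_u/n_s\to\infty$. The proofs are in the Appendix.

**Assumption 1 (Density condition).** $\mathbb D_S$ has a density, and $\mathbb D_U\ll\mathbb D_S$. There are $a_0,r_0>0$ such that $a_0r^d\le\mathbb D_U(B(y,r))\le r^d/a_0$ for all $y\in\operatorname{supp}\mathbb D_U$ and $r\le r_0$.

This follows from the Strong Density Condition of Zhang et al. (2023). The constants $a_0,r_0$ do not appear in our bounds, and no smoothness of $\eta_S$ is needed.

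### 4.1 The limiting error is local

**Proposition 1.** *Under Assumption 1, for $\mathbb D_U$-almost every $x$,*
$$\varphi^-_{d,k}(p(x))\le\liminf P\big(\hat f(x)\ne f_S^*(x)\big)\le\limsup P\big(\hat f(x)\ne f_S^*(x)\big)\le\varphi^+_{d,k}(p(x)).$$

Without a test stream, the corresponding limit is $g_k(p(x))$, where $g_k(p)=P(\mathrm{Bin}(k,p)>k/2)$. For fixed $p\in(0,1/2)$ we have $g_k(p)=e^{-\Theta(k)}$. So $\log(1/\varphi^\pm)$ measures an effective number of labeled neighbors.

### 4.2 Test samples remove almost all of the label noise

**Proposition 2.** *There are absolute constants $c,c_0>0$, with $c\ge e^2c_0$, such that the following holds. Let $k\ge3$ be odd, and let $h$ be an integer with $\max\{d,k\}\le h\le e^{c_0d}$. If $p\le\frac12-\frac1h$, then*
$$\varphi^+_{d,k}(p)\le\exp\Big(-\Big(\frac{cd}{\log h}\Big)^{d/2}\Big).$$

The proof has three steps. First, outside a very sparse set, local averages of the predictions are no worse than if the votes were independent. Second, a rearrangement inequality shows that the set where this fails contracts, unless its volume exceeds that of a ball of about $\sqrt{d/\log h}$ neighborhood radii. Third, as long as no such large set forms, the memory has repeated chances to clear a neighborhood of the origin of all errors. One success is almost certainly permanent.

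### 4.3 No stream removes much more

**Proposition 3.** *There is an absolute constant $C$ such that, for all $d\ge1$, all odd $k\ge1$ and all $p\in(0,1/2]$, with $h=\max\{d,k,C\}$,*
$$\varphi^-_{d,k}(p)\ge\exp\Big(-h^5\,\big(Cd\log^3h\big)^{d/2}\log\frac1p\Big).$$

Before the labels freeze, a typical chain of parents takes $\mathcal O(d\log h)$ steps. Its steps point in nearly orthogonal directions, so it travels only about $\sqrt d$ neighborhood radii, up to logarithms. If all source labels within that distance are wrong, the origin stays wrong.

### 4.4 Consequences for the target risk

**Theorem 1.** *Suppose that Assumption 1 and covariate shift hold, and fix an odd $k\ge3$.*

*(a) Fix $p_0>0$, and suppose that $p_0\le p(x)\le\frac12-p_0$ for $\mathbb D_U$-almost every $x$. If $d\ge d_0(k,p_0)$, then*
$$e^{-(2Cd\log^3d)^{d/2}}\le\liminf\mathbb E\,\mathcal E_U(\hat f)\le\limsup\mathbb E\,\mathcal E_U(\hat f)\le e^{-(cd/\log d)^{d/2}}.$$

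*(b) Suppose instead that the low noise condition $\mathbb D_U(|\eta_U-\frac12|<t)\le C_\beta t^\beta$ holds for all $t>0$. If $h=\lfloor e^{c_0d}\rfloor\ge\max\{d,k\}$, then*
$$\limsup\mathbb E\,\mathcal E_U(\hat f)\le2C_\beta\,h^{-(1+\beta)}+\exp(-e^d).$$

We add four remarks.

1. For both limits in (a), $\log\log(1/\text{error})=\frac d2\log d+\mathcal O(d\log\log d)$, uniformly over the admissible distributions.

2. As an example, let source and target be uniform on two separated cubes, with regression function $0.3$ on one and $0.7$ on the other. With $k=3$ and no adaptation, the limiting excess error is $0.4\,g_3(0.3)=0.0864$ in every dimension. With adaptation it is $\exp(-d^{(1/2+o(1))d})$.

3. For fixed $k$, the bound of Zhang et al. (2023) retains the term $k^{-(1+\beta)/4}$ for every $n_u$. Under the same noise condition, part (b) replaces it in the limit by a term exponentially small in $d$.

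4. The restriction $k\ge3$ is necessary. For $k=1$, each prediction copies one source label chosen independently of the labels, so $\varphi^+_{d,1}(p)\ge p$. Covariate shift also matters, since Proposition 1 shows that the denoising is toward the *source* Bayes classifier.

## 5 Concluding Remarks

A memory that stores its own hard predictions corrects errors. In the setting of Theorem 1(a), it behaves like a vote among $d^{(1/2+o(1))d}$ labeled neighbors. Both bounds come from one length scale, namely $\sqrt d$ neighborhood radii up to logarithms.

**Discussion and Limitations.** The results are asymptotic, and the constants are far from practical. Reaching the limit takes a very long stream. At time $t$, all $k$ parents are source points with probability $t^{-k}$, so the local error is at least $t^{-k}g_k(p)$. We do not claim a better rate in $n_s$ than KNN with a tuned, growing $k$. Confidence filtering and similarity weights are not covered. The logarithmic factors inside the power $d/2$ remain undetermined.

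## References

- Aldous, D. Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Ann. Probab.*, 2018.
- Basdevant, A.-L., Blanc, G., Curien, N., and Singh, A. Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254, 2023.
- Brémaud, P. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.
- Briend, S., Devroye, L., and Lugosi, G. Broadcasting in random recursive dags. arXiv:2306.01727, 2023.
- Cholaquidis, A., Fraiman, R., and Sued, M. On semi-supervised learning. arXiv:1805.09180, 2018.
- Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- Das, R., et al. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206, 2024.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.
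- Fontes, L. R., Schonmann, R. H., and Sidoravicius, V. Stretched exponential fixation in stochastic Ising models at zero temperature. *Comm. Math. Phys.*, 2002.
- Kpotufe, S. and Martinet, G. Marginal singularity, and the benefits of labels in covariate-shift. *COLT*, 2018.
- Last, G. and Penrose, M. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
- Lieb, E. and Loss, M. *Analysis*, 2nd ed. AMS, 2001.
- Makur, A., Mossel, E., and Polyanskiy, Y. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory*, 2020.
- Merriman, B., Bence, J., and Osher, S. Motion of multiple junctions: a level set approach. *J. Comput. Phys.*, 1994.
- Morris, R. Zero-temperature Glauber dynamics on $\mathbb Z^d$. *Probab. Theory Related Fields*, 2011.
- Preater, J. A species of voter model driven by immigration. *Statist. Probab. Lett.*, 2009.
- Wei, C., Shen, K., Chen, Y., and Ma, T. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.
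- Wilson, D. L. Asymptotic properties of nearest neighbor rules using edited data. *IEEE Trans. Syst. Man Cybern.*, 1972.
- Xue, L. and Kpotufe, S. Achieving the time of 1-NN, but the accuracy of $k$-NN. *AISTATS*, 2018.
- Zhang, Y.-F., Wang, X., Jin, K., Yuan, K., Zhang, Z., Wang, L., Jin, R., and Tan, T. AdaNPC: Exploring non-parametric classifier for test-time adaptation. *ICML*, 2023.

---

# Appendix

- Appendix A collects notation, standard tools and two lemmas on ancestry.
- Appendix B proves Propositions 1–3 and Theorem 1.

## A Preliminaries

Give every point an independent uniform mark $u\in(0,1)$. This yields a Poisson process $\Pi$ with intensity $\nu=dz\,dt\,du$ and natural filtration $(\mathcal F_t)$. For $t\le1$, put $w_t(z)=p$. For $t>1$, let $w_t(z)$ be the indicator that most parents of $(z,t)$ are wrong. Then $w$ is predictable, and we may declare $(z,t,u)$ wrong exactly when $u\le w_t(z)$.

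We use two elementary bounds:
$$|B(x,r)\cap B(y,r)|\le r^de^{-d\|x-y\|^2/(8r^2)},\qquad P(\mathrm{Poi}(v)<k)\le2^ke^{-v/2}.\tag{1}$$
For the first, the intersection lies in the ball of squared radius $r^2-\|x-y\|^2/4$ about the midpoint. The second is Markov's inequality applied to $2^{-\mathrm{Poi}(v)}$.

We also use the following standard results.

- **Mecke equation** (Last & Penrose, 2017). For $F\ge0$, the expected sum of $F(\xi_1,\dots,\xi_n,\Pi\setminus\{\xi_1,\dots,\xi_n\})$ over tuples of distinct points of $\Pi$ is $\int\mathbb EF(\xi_1,\dots,\xi_n,\Pi)\,d\nu^n$.
- **Watanabe's theorem and martingale representation** (Brémaud, 1981). Consider an adapted point process with finitely many types, no simultaneous jumps, and deterministic intensities. It is Poisson, and its future after $t$ is independent of $\mathcal F_t$. If $F\in[0,1]$ is a function of it on a bounded time interval, then $\mathbb E[F|\mathcal F_t]-\mathbb EF$ is the integral of a predictable function, bounded by $1$ in absolute value, against the compensated process.
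- **Exponential inequality** (Brémaud, 1981). Let $H$ be predictable and supported in a bounded window after time $\sigma$, with $|H|\le1$ and $\int H^2d\nu\le v$. Then $\mathbb E[\exp\int H\,d(\Pi-\nu)\mid\mathcal F_\sigma]\le e^v$. This is the exponential supermartingale combined with $e^x-1-x\le x^2$ for $|x|\le1$.
- **Riesz's inequality** (Lieb & Loss, 2001, Theorem 3.7). If $\kappa\ge0$ is radially nonincreasing, then balls maximize $\iint_{A\times A}\kappa(x-y)\,dx\,dy$ among sets $A$ of a given finite volume.

A *chain* moves from a point to one of its parents at each step, and stops on reaching a source point.

**Lemma 1 (Chain length).** *Start at a fixed $(z,t)$ with $t>1$, and choose a parent uniformly at each step. The number of steps has the law of $1+\mathrm{Poi}(\log t)$. Almost surely, every point of $\Pi$ has finitely many ancestors.*

*Proof.* Given the positions of the points that precede the current point, their times are i.i.d. uniform below the current time. The next parent is chosen from these positions without looking at their times. So the ratio of its time to the current time is uniform on $(0,1)$. After we reveal its time and all later points, the remaining times are again i.i.d. uniform. The successive decrements of log-time are therefore i.i.d. standard exponential, which proves the first claim.

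The expected number of $n$-step chains that stay above time $1$ is $k^nP(\mathrm{Poi}(\log t)\ge n)$, which tends to $0$. Each point has $k$ parents, so the ancestry is finite. The Mecke equation extends this to all points of $\Pi$. ∎

The next lemma allows an inhomogeneous stream and an arbitrary memory at time $1$.

**Lemma 2 (Freezing).** *Let $a\in(0,1]$, $T\ge2$, $\chi\ge6/a$ and $R=300d^3\chi^2T^{-1/d}/a$. After time $1$, let points arrive as a Poisson process with intensity $\mu(dz)\,dt$. Assume that $0\in\operatorname{supp}\mu$, and that $ar^d\le\mu(B(y,r))\le r^d/a$ for $y\in\operatorname{supp}\mu$ and $r\le R$. There is an event, determined by positions and times, of probability at most*
$$\zeta=2^{k+2}a^{-1}\,(300d^3\chi^2/a)^d\,e^{-a\chi/4},$$
*outside which the following holds. If all points in $B(0,R)\times(0,T]$ carry a given label, then so do all points that ever arrive in $B(0,R/2)$.*

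*Proof.* For $i\ge0$, let epoch $i$ be $(2^iT,2^{i+1}T]$. Put
$$\chi_i=(i+1)\chi,\qquad r_i=(\chi_i/(2^iT))^{1/d},\qquad n_i=\lceil8\chi_i/a\rceil.$$
Since $1-2^{-1/d}\ge1/(2d)$,
$$\sum_in_ir_i\le9a^{-1}\chi^2T^{-1/d}\sum_i(i+1)^22^{-i/d}\le144a^{-1}d^3\chi^2T^{-1/d}<R/2.$$

Call a point of epoch $i$ exceptional in either of two cases.

- It has a parent farther away than $r_i$. By (1), this has probability at most $2^ke^{-a\chi_i/4}$.
- It starts a time-decreasing sequence of $n_i$ further points of the same epoch, with steps of length at most $r_i$. By the Mecke equation, this has probability at most $(\chi_i/a)^{n_i}/n_i!\le e^{-n_i}$.

On average, $B(0,R)$ receives at most $2^iTR^d/a$ points in epoch $i$. Summing over $i$ and using $2e^{-a\chi/4}\le1/2$, the probability that it ever receives an exceptional point is at most $\zeta$.

Suppose it receives none. While a chain is in $B(0,R)$, it takes at most $n_i$ steps from epoch $i$, each of length at most $r_i$. So every chain started in $B(0,R/2)$ after time $T$ reaches $B(0,R)\times(0,T]$. The conclusion follows. ∎

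## B Proof of Theoretical Statements

### B.1 Reduction to the local model (Proof of Proposition 1)

Let $\varrho_S,\varrho_U$ be the feature densities. Take $x\in\operatorname{supp}\mathbb D_U$ to be a Lebesgue point of $\varrho_S$, $\varrho_U$ and $\varrho_S\eta_S$, with $\varrho_S(x),\varrho_U(x)>0$. This covers $\mathbb D_U$-almost every $x$.

Rescale space by $y\mapsto(n_s\varrho_S(x))^{1/d}(y-x)$. Give the source points i.i.d. uniform times in $(0,1)$. Extend the test stream to an infinite one, and place it at the jump times of a Poisson process on $(1,\infty)$ of rate $n_s\varrho_S(x)/\varrho_U(x)$. Call a label wrong if it differs from $f_S^*(x)$.

On every bounded space-time window, the mean measures converge in $L^1$ to those of Definition 1, including the source labels. This is the Lebesgue point property. By the Poisson approximation to the binomial, the processes on the window converge in total variation. By Assumption 1, the rescaled stream satisfies the volume condition of Lemma 2 for $r\le1$ and large $n_s$, with a constant $a$ independent of $n_s$.

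Fix $R\in(0,1)$ and $\epsilon>0$. Choose $T$ so large that Lemma 2 applies to this $R$ with $\zeta\le\epsilon$. Let $\mathcal H$ be the event that all points in $B(0,R)\times(0,T]$ are wrong. By Lemma 1, in the Poisson model the ancestors of these points and their KNN balls almost surely lie in a bounded window. Hence $P(\mathcal H)$ converges to its value in the Poisson model.

On $\mathcal H$, except with probability $\epsilon$, the ball $B(0,R/2)$ only ever receives wrong points. Since $n_u/n_s\to\infty$, it contains at least $k$ of the first $n_u$ test points with probability tending to $1$. Therefore
$$\liminf P(\hat f(x)\ne f_S^*(x))\ge P_{\rm Poisson}\big(B(0,R)\text{ only ever receives wrong points}\big)-\epsilon.$$
Letting $\epsilon\to0$ and $R\to0$ gives the lower bound. Exchanging "wrong" and "right" gives the upper bound. ∎

### B.2 Analysis of the upper bound (Proof of Proposition 2)

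By monotonicity, take $p=\frac12-\frac1h$. We choose $c_0$ sufficiently small. Since $\max\{3,d\}\le h\le e^{c_0d}$, both $d$ and $h$ are then large. Also, each fixed power of $h$ below is smaller than each fixed growing exponential in $d$ with which it is compared.

**Parameters.** Set
$$V=h^5,\quad\varepsilon=h^{-11},\quad\gamma=h^{-13},\quad\tau=h^{-18},\quad m=h^{24},\quad\theta=\gamma/m=h^{-37},$$
$$\Gamma=e^{h^2},\qquad\delta=e^{-h^4},\qquad\alpha=e^{-V/4}.$$
Let $\ell$ be the least integer with $\Lambda:=(1+\tau)^\ell\ge h^{18}$. Then
$$\Lambda\le2h^{18},\qquad \ell\le h^{19},\qquad V/\Lambda\le\tau V=\gamma,\qquad \Gamma^d\le e^{h^3}.$$

For $j\in\mathbb Z$, let
$$t_j=(1+\tau)^j,\qquad\rho_j=(V/t_j)^{1/d},\qquad D_j=B(0,\Gamma\rho_j).$$
If $j-\ell\le i\le j$, then $\rho_i^d\le\Lambda\rho_j^d$ and $\rho_j\le\rho_i\le2\rho_j$. If $z\in D_j$, then $B(z,3\rho_j)\subset D_{j-1}$.

Define a reference error level by $q(t)=p$ for $t\le1$, and $q(t)=\max\{pt^{-1/(2h)},\varepsilon\}$ for $t>1$. Let $\mathcal S_j$ be the partition of $B(0,\rho_j)$ into $m$ concentric shells of equal volume. Write $\langle F\rangle_{z+S}$ for the average of a function $F$ over $z+S$. Define
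$$A_j=\{z:\ \langle w_s\rangle_{z+S}>q(s)\text{ for some }S\in\mathcal S_j,\ s\in(t_{j-\ell},t_j]\},$$
$$E_j=\{z:\ B(z,\rho_j/8)\text{ contains a point by time }t_j\},\qquad A_j^*=A_j\setminus E_j.$$
Note that $A_j=\emptyset$ for $j\le0$.

#### Step 1: Comparison with independent votes

Fix $i\ge0$ and $z$. For $S\in\mathcal S_i$, $y\in z+S$ and $s\le t_{i+1}$, write $\bar w=\langle w_s\rangle_{z+S}$ and set
$$v_s(y)=\begin{cases}w_s(y)+(1-w_s(y))\dfrac{q(s)-\bar w}{1-\bar w}&\text{if }\bar w\le q(s),\\[2mm] q(s)&\text{otherwise.}\end{cases}$$
This function is predictable, takes values in $[0,1]$, and has average exactly $q(s)$ on each shell. *Flag* the point $(y,s,u)$ if $u\le v_s(y)$.

Let $\Xi_i^z$ record the time, shell and flag of each point in $B(z,\rho_i)\times(0,t_{i+1}]$. Its intensities are $|S|q(s)$ and $|S|(1-q(s))$, so it is Poisson by Watanabe's theorem. Let $F_i(z)$ be the indicator that at least one of the following holds:

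- $\Xi_i^z$ has a point with time outside $(t_{i-\ell},t_i]$;
- it has two points in one shell;
- it has fewer than $k$ points;
- most of the points in its $k$ innermost occupied shells are flagged.

Suppose that $F_i(z)=0$ and $s\in(t_i,t_{i+1}]$. Then the parents of $(z,s)$ are the points in those $k$ shells, and their times lie in $(t_{i-\ell},t_i]$. If also $z\notin A_i$, every wrong parent is flagged. Hence
$$w_s(z)\le F_i(z)+\mathbb I\{z\in A_i\},\qquad s\in(t_i,t_{i+1}].\tag{2}$$

The first three events have total probability at most $V/\Lambda+\tau V+2V^2/m+2^ke^{-V/2}\le4\gamma$. Given the shells, the flags are i.i.d. with mean $\bar q$, the average of $q$ over $(0,t_{i+1}]$. We have $\bar q\le p$. Since $q(t)t^{1/(2h)}$ is nondecreasing, we also have $\bar q\le q(t_{i+1})/(1-\frac1{2h})$. On $[0,\frac12]$, $g_k$ is nonincreasing in odd $k$, so
$$g_k(\bar q)\le g_3(\bar q)=\bar q-\bar q(1-\bar q)(1-2\bar q)\le\Big(1-\frac1h\Big)\bar q\le q(t_{i+1})-\frac{\varepsilon}{2h}.$$
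Because $\varepsilon/(2h)\ge9\gamma$, we obtain
$$\mathbb EF_i(z)\le q(t_{i+1})-5\gamma.\tag{3}$$

For $j\ge1$, let the *irregular set* $I_j$ be the union of the following sets, of which there are at most $\ell m+1\le h^{44}$:

- the *crowded* set of those $z$ for which $B(z,2\rho_j)$ contains more than $4^d$ points by time $t_j$;
- the sets $\{z\notin E_j:\langle F_i\rangle_{z+S}>q(t_{i+1})-2\gamma\}$, for $\max\{0,j-\ell\}\le i<j$ and $S\in\mathcal S_j$.

Put $\iota_j=|I_j\cap D_j|/\rho_j^d$.

**Lemma 3 (Irregular points are sparse).** *Let $0\le\sigma\le t_{j-2\ell}$. On the event that $D_{j-1}$ contains no point by time $\sigma$,*
$$P(z\in I_j\mid\mathcal F_\sigma)\le\delta\quad(z\in D_j),\qquad P(\iota_j>v\mid\mathcal F_\sigma)\le\delta^{\max\{1,\,v7^{-d}\}}\quad(v\ge\delta).$$

*Proof.* Let $I$ be one of the sets that form $I_j$. We first show that, for $z_1,\dots,z_r\in D_j$ at pairwise distances greater than $6\rho_j$,
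$$P(z_1,\dots,z_r\in I\mid\mathcal F_\sigma)\le\alpha^r.\tag{4}$$
For the crowded set, the events are independent, and each has probability at most $\exp((e-1)V2^d-4^d)\le\alpha$.

Now consider the set indexed by $(i,S)$. Let $z\in D_j$ and $z'\in z+S$. Then $B(z',\rho_i)\subset D_{j-1}$, so $\Xi_i^{z'}$ is empty up to time $\sigma$. Unconditionally, this emptiness has probability at least $1-\gamma$, since $\sigma\le t_{i-\ell}$. Thus (3) gives
$$\mathbb E[F_i(z')\mid\mathcal F_\sigma]\le\frac{\mathbb EF_i(z')}{1-\gamma}\le q(t_{i+1})-4\gamma.$$
The shell and flag of a point are predictable functions of that point. So martingale representation gives
$$F_i(z')=\mathbb E[F_i(z')\mid\mathcal F_\sigma]+\int H^{z'}d(\Pi-\nu),$$
where $H^{z'}$ is predictable and $|H^{z'}(y,s,u)|\le\mathbb I\{y\in B(z',\rho_i),\ \sigma<s\le t_{i+1}\}$.

Average over $z'\in z+S$. The averaged integrand $\bar H$ satisfies
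$$|\bar H(y,s,u)|\le\frac{|(z+S)\cap B(y,\rho_i)|}{|S|}\le1,\qquad\int|\bar H|\,d\nu\le t_{i+1}\rho_i^d\le2V.$$
It vanishes when $\|y-z\|>3\rho_j$. When $\|y-z\|>\rho_j/8\ge\rho_i/16$, inequality (1) gives $|\bar H|\le\omega:=m\Lambda e^{-d/2048}$.

Let $Z(z)$ be the part of $\int\bar H\,d(\Pi-\nu)$ with $\|y-z\|>\rho_j/8$. If $z\notin E_j$, the remaining part involves no point of $\Pi$, so it is at most $V8^{-d}\le\gamma$. Hence $z\in I$ implies $Z(z)>\gamma$.

The integrands of $Z(z_1),\dots,Z(z_r)$ have disjoint supports. Each is bounded by $\omega$, and each has squared integral at most $2V\omega$. Apply the exponential inequality to their sum multiplied by $\lambda=(2V\omega)^{-1/2}$, noting that $\lambda\omega\le1$. The probability in (4) is then at most $e^{r(1-\lambda\gamma)}\le\alpha^r$. This proves (4), and the case $r=1$ gives the first claim.

For the second claim, put $v'=vh^{-44}$ and $r=\lceil v'/(2\cdot6^d)\rceil$. Suppose that $|I\cap D_j|>v'\rho_j^d$. Choosing points one at a time shows that the $6\rho_j$-separated $r$-tuples in $I\cap D_j$ have measure at least $(v'\rho_j^d/2)^r$. By (4), the conditional expectation of that measure is at most $(\alpha\Gamma^d\rho_j^d)^r$. Markov's inequality and a union bound give
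$$P(\iota_j>v\mid\mathcal F_\sigma)\le h^{44}(2\alpha\Gamma^d/v')^r\le\delta^r.$$
Finally, $r\ge\max\{1,v7^{-d}\}$. ∎

#### Step 2: Small sets contract

Let $z\in A_j^*\setminus I_j$, and choose $S$ and $s$ witnessing $z\in A_j$. Then $s>1$, so $s\in(t_i,t_{i+1}]$ for some $i$ with $\max\{0,j-\ell\}\le i<j$. Since $z$ is not crowded,
$$\langle\mathbb I_{E_i}\rangle_{z+S}\le m\,4^d\,8^{-d}\Lambda\le\gamma.$$
Averaging (2) over $z+S$ gives
$$q(t_{i+1})\le q(s)<\big(q(t_{i+1})-2\gamma\big)+\gamma+\langle\mathbb I_{A_i^*}\rangle_{z+S}.$$
We conclude that
$$A_j^*\subset I_j\cup\bigcup_{i=j-\ell}^{j-1}\big\{z:\ |A_i^*\cap B(z,\rho_j)|>\theta\rho_j^d\big\}.\tag{5}$$

**Lemma 4 (Small-set expansion).** *If $|A|\le(R\rho)^d$, then*
$$\big|\{z:|A\cap B(z,\rho)|>\theta\rho^d\}\big|\le\theta^{-2}\big(2^{-d}+e^{-d/(32R^2)}\big)|A|.$$

*Proof.* Let $\kappa$ be the density of the sum of two independent uniform vectors in $B(0,\rho)$. It is radially nonincreasing and bounded by $\rho^{-d}$. Let $B$ be a ball of volume $|A|$. By Riesz's inequality,
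$$\int\Big(\frac{|A\cap B(z,\rho)|}{\rho^d}\Big)^2dz=\iint_{A\times A}\kappa(x-y)\,dx\,dy\le\int\kappa(\xi)\,|B\cap(B+\xi)|\,d\xi.$$
The region $\|\xi\|\le\rho/2$ contributes at most $2^{-d}|A|$. By (1), the rest contributes at most $e^{-d/(32R^2)}|A|$. Markov's inequality completes the proof. ∎

Set
$$R_*^2=\frac{d}{4000\log h},\qquad M=\frac{R_*^d}{\Lambda},\qquad K=\Big(\frac{R_*}{8}\Big)^d=\Big(\frac{cd}{\log h}\Big)^{d/2},\qquad c=\frac1{256000}.$$
Taking $c_0\le ce^{-2}$ ensures that $e^d\le K\le d^{d/2}$.

Let $a_j=|A_j^*\cap D_j|/\rho_j^d$. For $z\in D_j$, only $A_i^*\cap D_i$ matters in (5), and this set has volume at most $\Lambda a_i\rho_j^d$. Apply Lemma 4 with $R=R_*$. Since $\ell\Lambda\theta^{-2}(2^{-d}+h^{-125})\le\frac12$, we get
$$a_j\le\iota_j+\tfrac12\max_{j-\ell\le i<j}a_i\qquad\text{whenever this maximum is at most }M.\tag{6}$$

Let $n=h^{25}$ and $L=\lceil8K\rceil$. Note that $(1+\tau)^n\ge e^{h^7/2}$ and $n/\ell\ge h^6$. Let $G$ be the event that $\iota_j\le M/2$ for $1\le j\le3nL$. On $G$, induction with (6) gives $a_j\le M$ for all $j\le3nL$. Since $7^{-d}M/2\ge K$, Lemma 3 with $\sigma=0$ gives
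$$P(G^c)\le3nL\,\delta^K.\tag{7}$$

#### Step 3: Removing the last errors

For $0\le b\le L$, put $\sigma_b=t_{3nb}$. For $b<L$, block $b$ is the time interval $(\sigma_b,\sigma_{b+1}]$. We call it

- *fresh* if $Q_b:=D_{3nb+n-1}\times(0,\sigma_b]$ contains no point;
- *eligible* if it is fresh and $P(G^c\mid\mathcal F_{\sigma_b})\le\delta$;
- *clean* if $B(0,\Gamma\rho_{3n(b+1)}/2)$ contains no wrong point by time $\sigma_{b+1}$.

**Lemma 5.** *On the event that block $b$ is eligible, $P(\text{block }b\text{ is not clean}\mid\mathcal F_{\sigma_b})\le e^{-h}$.*

*Proof.* Write $j_0=3nb$ and $\sigma=\sigma_b$. Let $P'$ and $\mathbb E'$ denote conditioning on $\mathcal F_\sigma$.

By Lemma 3, with $P'$-probability at least $1-(2n+2)\delta$, the event $G$ holds and $\iota_j\le\delta$ for $j_0+n\le j\le j_0+3n$. In that case, induction with (6) gives
$$a_j\le2\delta+M2^{-\lfloor(j-j_0-n)/\ell\rfloor-1},\qquad j_0+n-\ell\le j\le j_0+3n.$$
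So $a_j\le3\delta$ for $j_0+2n-\ell\le j\le j_0+3n$. Since $3\delta\Lambda<\theta$, inclusion (5) then gives $A_j^*\cap D_j\subset I_j$ for $j_0+2n\le j<j_0+3n$.

Fix such a $j$, a point $z\in D_j$, and $s\in(t_j,t_{j+1}]$. By the above, Lemma 3 and (1),
$$P'\big(z\in A_j^*,\text{ or }B(z,\rho_j)\text{ has fewer than }k\text{ points by time }t_j\big)\le\delta_1:=3n\delta.\tag{8}$$
Let $N_t$ count the wrong points in $B(z,\rho_j)$ by time $t$. Freshness gives $N_\sigma=0$, and the compensator of $N$ after $\sigma$ is $\Theta_t=\int_\sigma^t\int_{B(z,\rho_j)}w$. Outside the event in (8), $w_s(z)=1$ forces $N_s\ge2$, because $k\ge3$. Moreover, either $z\notin A_j$ or $z\in E_j$. We bound the two cases separately.

*Case $z\notin A_j$.* Since $t_{j-\ell}\ge e^{h^7/2}$, we have $q=\varepsilon$ on $(t_{j-\ell},t_j]$. Hence $\Theta_s\le V/\Lambda+\varepsilon V+\tau V\le2h^{-6}$. Integrating the predictable indicator $\mathbb I\{N_{t-}\ge1,\ \Theta_t\le2h^{-6}\}$ against $dN_t$ and taking expectations gives
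$$P'(N_s\ge2,\ \Theta_s\le2h^{-6})\le2h^{-6}\,P'(N_s\ge1).$$

*Case $z\in E_j$.* There is a point in $B(z,\rho_j/8)\times(\sigma,t_j]$. The probability that there is a wrong one is at most the expected number of wrong points in this window.

For a right one, observe that deleting a right point from $\Pi$ leaves every wrong point wrong. Indeed, the wrong parents of any point remain its parents, and they remain wrong by induction along the finite ancestry. So the deletion preserves the event $N_s\ge1$. By the Mecke equation, the probability that the window contains a right point and $N_s\ge1$ is at most $V8^{-d}P'(N_s\ge1)$.

Let $\pi(y,t)=\mathbb E'w_t(y)$ for $t>\sigma$, and $\pi(y,t)=0$ for $t\le\sigma$. Combining the cases, and using $P'(N_s\ge1)\le\mathbb E'N_s$,
$$\pi(z,s)\le\delta_1+3h^{-6}\int_0^s\!\!\int_{B(z,\rho_j)}\pi+\int_0^s\!\!\int_{B(z,\rho_j/8)}\pi.\tag{9}$$

To handle the boundary of $D_j$, introduce the weights $\psi_i(y)=\min\{1,e^{\Gamma/2-\|y\|/\rho_i}\}$. Define
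$$\Psi(t)=\operatorname*{ess\,sup}_y\ \psi_i(y)\pi(y,t)\quad\text{for }t\in(t_i,t_{i+1}],\qquad W(s)=\int_0^s\Psi(t)\,dt.$$
If $i\le j$ and $\|y-z\|\le\rho_j$, then $\psi_j(z)\le e\,\psi_i(y)$. Outside $D_j$ we have $\psi_j\le e^{-\Gamma/2}\le\delta_1$. Also, $\rho_j^d\le2V/s$. Put $s_1=t_{j_0+2n}$ and $s_2=t_{j_0+3n}$. For $s\in(s_1,s_2]$, inequality (9) yields
$$\Psi(s)\le\delta_1+e\,(3h^{-6}+8^{-d})\frac{2V}{s}W(s)\le\delta_1+\frac{W(s)}{2s}.$$
Thus $(W(s)/\sqrt s)'\le\delta_1/\sqrt s$ almost everywhere. Since $W(s_1)\le s_1$, we get $W(s_2)\le\sqrt{s_1s_2}+2\delta_1s_2$.

All the weights involved equal $1$ on the ball in the definition of a clean block. So the expected number of wrong points in that ball by time $s_2$ is at most
$$\Gamma^d\frac V{s_2}W(s_2)\le\Gamma^dV\big(e^{-h^7/4}+2\delta_1\big)\le e^{-h}.\qquad∎$$

#### Completing the proof

We exclude four events, each of probability at most $e^{-2K}$.

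(i) *Some $b<L$ has $P(G^c\mid\mathcal F_{\sigma_b})>\delta$.* By Doob's maximal inequality and (7), this has probability at most $3nL\delta^{K-1}$.

(ii) *At least $L/2$ blocks are not fresh.* Let $Z=\sum_{b<L}\Pi(Q_b)$. The indices $b$ for which $Q_b$ contains a given space-time point form an interval. So the set of points lying in at least $r$ of the $Q_b$ has measure at most
$$\sum_b\nu(Q_b\cap Q_{b+r-1})\le L\,\Gamma^dV(1+\tau)^{-(n-1)-3n(r-1)}\le Le^{-hr}.$$
The Poisson Laplace functional gives $\mathbb Ee^Z\le\exp(L\sum_{r\ge1}e^{r-hr})\le e^{L/4}$. Hence $P(Z\ge L/2)\le e^{-L/4}$.

(iii) *At least $L/2$ blocks are eligible, and none is clean.* Eligibility is known at the start of a block, and cleanliness at its end. Applying Lemma 5 to the eligible blocks in succession bounds the probability by $e^{-hL/2}$.

(iv) *For some $b<L$, the exceptional event of Lemma 2 occurs with $a=1$, $T=\sigma_{b+1}$ and $R=\Gamma\rho_{3n(b+1)}/2$.* Here $300d^3\chi^2=\Gamma V^{1/d}/2$, so $\chi\ge e^{h^2/3}$. The probability is at most $L2^{k+2}\Gamma^dV\exp(-e^{h^2/3}/4)$. This is below $e^{-2K}$, because $K\le h^{h/2}$.

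Outside (i)–(iii), some block is clean. Outside (iv) as well, a ball about the origin never receives a wrong point. Therefore $\varphi^+_{d,k}(p)\le4e^{-2K}\le e^{-K}$. ∎

### B.3 Analysis of the lower bound (Proof of Proposition 3)

Take $C$ large, so that $h$ is large. In this subsection set
$$V=h^5,\qquad r=V^{1/d},\qquad T=h^{10d},\qquad n=\lceil8\log T\rceil,\qquad R^2=\frac{40n^2\log h}{d}.$$
Then $n\le81d\log h$ and $1\le R^2\le40\cdot81^2\,d\log^3h$. We list five events that depend only on positions and times. Each fails with probability at most $1/10$.

(i) *Every point $(y,t)\in B(0,(n+1)r)\times(1,T]$ has all its parents within distance $(V/t)^{1/d}$.* By (1), the failure probability is at most $T(n+1)^dV\,2^ke^{-V/2}$.

(ii) *Give weight $(2/k)^N$ to a chain that reaches the source in $N$ steps. The chains from $B(0,1)\times(1,T]$ with $N>n$ have total weight less than $1$.* By Lemma 1, with $N\sim1+\mathrm{Poi}(\log T)$, the expected total weight is at most
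$$T\,\mathbb E[2^N\mathbb I\{N>n\}]\le T2^{-n}\,\mathbb E4^N=4T^42^{-n}\le4/T.$$

(iii) *Every chain $(y_0,s_0),\dots,(y_N,s_N)$ from $B(0,1)\times(1,T]$, with $N\le n$ and $\|y_{i+1}-y_i\|\le(V/s_i)^{1/d}$ for all $i<N$, satisfies $\|y_N-y_0\|\le Rr$.*

To bound the failure probability, count all time-decreasing sequences with these step bounds and $s_{N-1}>1$. Each step ranges over a space-time region of measure $V$. By the Mecke equation, the expected number of violating sequences of length $N$ is at most $TV^N\sup P(\|\Sigma\|>Rr)$. The supremum is over sums $\Sigma$ of $N$ independent vectors, each uniform in a centered ball of radius at most $r$.

Each such vector $\xi$ satisfies $\mathbb Ee^{\langle\vartheta,\xi\rangle}\le e^{r^2\|\vartheta\|^2/(2d)}$, by comparison of its even moments with Gaussian ones. Averaging over a Gaussian $\vartheta$ gives $\mathbb E\exp(d\|\Sigma\|^2/(4nr^2))\le2^{d/2}$. Hence
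$$P(\|\Sigma\|>Rr)\le2^{d/2}e^{-dR^2/(4n)}=2^{d/2}V^{-2n}.$$
The failure probability is therefore at most $nT2^{d/2}V^{-n}$.

(iv) *The ball $B(0,2Rr)$ contains at most $10V(2R)^d$ source points.* This is Markov's inequality.

(v) *The exceptional event of Lemma 2, for $a=1$, time $T$ and radius $1$, does not occur.* Here $300d^3\chi^2=h^{10}$, so $\chi\ge h^3$ and $\zeta\le2^{k+2}Te^{-h^3/4}$.

All five events hold with probability at least $1/2$. Given such positions and times, all source points in $B(0,2Rr)$ are wrong with probability at least $p^{10V(2R)^d}$. Suppose that this happens.

Every non-source point $\xi$ satisfies
$$\mathbb I\{\xi\text{ is right}\}\le\frac2k\sum_{\xi'\text{ parent of }\xi}\mathbb I\{\xi'\text{ is right}\}.$$
Iterating, the left side is at most the total weight of the chains from $\xi$ that end at a right source point. Take $\xi\in B(0,1)\times(1,T]$. By (i) and (iii), its chains of length at most $n$ end in $B(0,2Rr)$, so they end at wrong points. By (ii), its longer chains have total weight less than $1$. Thus $\xi$ is wrong.

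All points in $B(0,1)\times(0,T]$ are therefore wrong. By (v), so is every point that ever arrives in $B(0,1/2)$. Since $p\le1/2$,
$$\varphi^-_{d,k}(p)\ge\tfrac12\,p^{10V(2R)^d}\ge p^{11V(2R)^d}\ge p^{\,h^5(Cd\log^3h)^{d/2}}.\qquad∎$$

### B.4 From local error to target risk (Proof of Theorem 1)

Under covariate shift,
$$\mathbb E\,\mathcal E_U(\hat f)=\mathbb E_{x\sim\mathbb D_U}\big[(1-2p(x))\,P(\hat f(x)\ne f_S^*(x))\big].$$
By Proposition 1 and Fatou's lemma in both directions, its lower and upper limits lie between $\mathbb E_x[(1-2p(x))\varphi^-_{d,k}(p(x))]$ and $\mathbb E_x[(1-2p(x))\varphi^+_{d,k}(p(x))]$.

For (a), take $d$ large enough that Propositions 2 and 3 both apply with $h=d$. Proposition 2 gives the upper bound. Proposition 3 gives the lower bound
$$2p_0\exp\big(-d^5(Cd\log^3d)^{d/2}\log(1/p_0)\big),$$
which is at least $\exp(-(2Cd\log^3d)^{d/2})$ for large $d$.

For (b), the points with $|\eta_U-\frac12|<1/h$ contribute at most $(2/h)\,C_\beta h^{-\beta}$. On the remaining points, Proposition 2 applies, and $(cd/\log h)^{d/2}\ge(c/c_0)^{d/2}\ge e^d$. ∎
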